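# Optimal Strongly Adaptive Online Learning over Arbitrary Sets of Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract** Wan, Tu and Zhang showed that the logarithmic overhead of strongly adaptive learning decreases when only intervals with length in $[\tau_1,\tau_2]$ matter. We determine what can be achieved when the intervals that matter form an arbitrary family $\mathcal F$ and each has its own regret budget. To every nonnegative sequence $\gamma=(\gamma_t)$ we associate an explicit profile $R_\gamma(I)$, and we give a meta-algorithm with meta regret at most $R_\gamma(I)+14\sqrt{|I|}$ on every $I\in\mathcal F$. Conversely, the guarantee of any meta-algorithm is at least $R_\gamma(I)-14\sqrt{|I|}$ on all these intervals, for a single $\gamma$. As a consequence, if the intervals are not very short, the best bound of the form $V\sqrt{|I|}$ has $V=\sqrt{H(\mathcal F)}\pm O(1)$, where $H(\mathcal F)$ is an entropy of the family. This entropy never exceeds $\ln(\tau_2/\tau_1)$, and it can stay bounded while $\tau_2/\tau_1$ tends to infinity. The algorithm runs no more black-box instances than that of Wan, Tu and Zhang.

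**Keywords** online learning, strongly adaptive regret, prior information, Pareto frontier, lower bound

## 1 Introduction

In online learning, a learner chooses $\mathbf x_t$ from a convex set $\mathcal X$ in each round $t\in[T]$, then observes a convex function $f_t$ and pays $f_t(\mathbf x_t)$. Two standard cases are online convex optimization (OCO) [1] and learning with expert advice (LEA) [2]. In LEA, $\mathcal X$ is the simplex $\Delta^N$ and $f_t(\mathbf x)=\langle\boldsymbol\ell_t,\mathbf x\rangle$ with $\boldsymbol\ell_t\in[0,1]^N$. When the environment changes, one wants to control

$$\mathrm{Reg}(I)=\sum_{t\in I}f_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal X}\sum_{t\in I}f_t(\mathbf x)$$

on many intervals $I$ at once. Strongly adaptive meta-algorithms [3, 4] do so by combining instances of a black-box learner that run at different time scales. Their regret to these instances is called the meta regret.

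Wan, Tu and Zhang [5] reduced the meta regret by using prior information. If only lengths in $[\tau_1,\tau_2]$ matter, their Theorem 1 bounds it on each dyadic interval $I$ of their construction by

$$\sqrt{12\,|I|\,\ln\big(2\rho\,(3+\ln(1+2\tau_2))\big)},\qquad \rho=\tau_2/\tau_1. \tag{1}$$

However, a range of lengths describes only one kind of prior information. The rate of change may itself vary over time. Changes may occur only at known dates, and some periods may matter more than others. In these situations the positions of the intervals carry information that the ratio $\rho$ ignores.

We therefore ask the general question: given any family $\mathcal F$ of intervals and any budgets $B(I)$, can the meta regret be at most $B(I)$ on every $I\in\mathcal F$? We answer it up to an additive $O(\sqrt{|I|})$, the order of the static regret on $I$.

- **Upper bound.** For every nonnegative sequence $\gamma$, our algorithm has meta regret at most $R_\gamma(I)+14\sqrt{|I|}$, with $R_\gamma$ defined in (4).
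- **Lower bound.** Every achievable $B$ satisfies $B(I)\ge R_\gamma(I)-14\sqrt{|I|}$ for one $\gamma$ and all $I\in\mathcal F$. Thus any meta-algorithm is matched by ours within $28\sqrt{|I|}$, on all intervals simultaneously.
- **The cost of a family.** Under a mild condition on the shortest length, the optimal uniform bound is $(\sqrt{H(\mathcal F)}\pm O(1))\sqrt{|I|}$. When the possible change points are known, $H(\mathcal F)$ is a Rényi entropy of order $1/2$ of the gaps between them.

In the setting of [5], our bound is $\sqrt{|I|\ln(\tau_2/|I|)}+15\sqrt{|I|}$. For other families, the overhead of order $\sqrt{\ln\rho}$ drops to order $\sqrt{\ln\ln\rho}$ or to a constant.

## 2 Related Work

Hazan and Seshadhri [6] introduced adaptive regret. Daniely et al. [3] obtained meta regret $O(\sqrt\tau\log T)$ on all intervals of length $\tau$, and Jun et al. [4] improved it to $O(\sqrt{\tau\log T})$. Wan et al. [5] removed the dependence on $T$ for a range of lengths. Recently, Aggarwal [7] obtained $O(\sqrt{\tau(1+\log(T/\tau))})$ for OCO, as a special case of a result on heavy-tailed noise. Other work gives data-dependent bounds [8, 9] or reduces computation [10, 11]. Table 1 compares the worst-case guarantees.

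Daniely and Mansour [12] proved that every algorithm for LEA has regret $\Omega(\sqrt{|I|\log(NT)})$ on some interval. Aggarwal [7] used a change of measure on one window to show that a $\log(T/\tau)$ term is needed if the static regret is optimal. Koolen [13] and Andoni and Panigrahy [14] studied the optimal trade-off between the regrets to two experts. To our knowledge, no earlier result characterizes the achievable budgets for an arbitrary family of intervals, even up to a constant factor.

**Table 1** Overhead of adaptivity on an interval $I$ of length $\tau$, for losses in $[0,1]$.

| Reference | Intervals | Bound |
|---|---|---|
| [3] | all | $O(\sqrt\tau\log T)$ |
| [4] | all | $O(\sqrt{\tau\log T})$ |
| [7] | all | $O(\sqrt{\tau(1+\log(T/\tau))})$ |
| [5] | lengths in $[\tau_1,\tau_2]$ | $O(\sqrt{\tau(\log\rho+\log\log\tau_2)})$ |
| This work | any family | $\sqrt{\tau H(\mathcal F)}+15\sqrt\tau$, where $H(\mathcal F)\le\ln\rho$ |
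| This work | any family, any budgets | $R_\gamma(I)\pm14\sqrt\tau$ (upper and lower) |

Our algorithm builds on several known ideas.

- Chaining combiners that have almost no regret to one of their inputs is due to Kapralov and Panigrahy [15] and was developed in [12].
- Our combiner uses the Prod update [16] relative to a baseline, as in [17, 18].
- It also uses a shifted entropy [19], one learning rate per coordinate [20, 21], and sleeping experts [22]. It is tuned as in coin betting [23].

The lower bound combines the standard change-of-measure argument with a selection of sparse intervals, a technique from harmonic analysis.

## 3 Main Results

We describe the algorithm, state the upper and lower bounds, and then evaluate them for particular families.

Throughout, $\mathcal F$ is a nonempty family of intervals in $[T]$. Its shortest and longest lengths are $\tau_1$ and $\tau_2$, and $\rho=\tau_2/\tau_1$. The *scale* of $I$ is $j(I)=\lceil\log_2|I|\rceil$. Let $\mathcal S$ be the set of scales occurring in $\mathcal F$, and let $S=|\mathcal S|$. We write $[x]_+=\max(x,0)$.

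### 3.1 Algorithms

**The Set of Intervals.** For each $I\in\mathcal F$, take the one or two dyadic intervals $[i2^j+1,(i+1)2^j]$ with $j=j(I)$ that meet $I$. We run an instance of the black-box $\mathcal B$ on each dyadic interval obtained in this way. For a range of lengths, these are the intervals used in [5].

At most one instance of scale $j$ runs in round $t$. If there is one, we call $j$ *active* and denote the decision of that instance by $\mathbf y_t^j$.

**The Weighting Method.** Algorithm 1 maintains nonnegative weights with sum at most one. The remaining weight belongs to a baseline, and $\mathbf r_t(a)$ is the advantage of index $a$ over that baseline.

> **Algorithm 1** Shifted Prod
>
> **Input:** a finite set $\mathcal A$, and numbers $\sigma_a>1$, $\delta_a>0$ for $a\in\mathcal A$. Start with $\mathbf w_1=\mathbf 0$.
>
> In round $t$:
> 1. Output $\mathbf w_t$ and receive $\mathbf r_t\in[-1,1]^{\mathcal A}$.
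> 2. Set $\mathbf v_t(a)=(\mathbf w_t(a)+\delta_a)(1+\mathbf r_t(a)/\sigma_a)$.
> 3. Set $\mathbf w_{t+1}(a)=[\mathbf v_t(a)e^{-\beta_t/\sigma_a}-\delta_a]_+$, where $\beta_t\ge0$ is the smallest number for which $\sum_a\mathbf w_{t+1}(a)\le1$.

Each scale $j\in\mathcal S$ has its own copy of Algorithm 1, with weights $\mathbf w_t^j$ and parameters

$$\mathcal A=\{(k,i):2\le k\le K,\ 1\le i\le k\},\qquad \sigma_{k,i}=1+\frac{i\,2^{j/2}}{k^2},\qquad \delta_{k,i}=\frac1{e^{k^2}-1}, \tag{2}$$

where $K=\lceil\sqrt{(\ln\rho)/2}\,\rceil+2$.

The meta-algorithm also receives numbers $\gamma_t\ge0$. One can read $\gamma_t$ as the loss it may spend in round $t$ on being ready for a change. Put $\bar\gamma_t=\max(\gamma_t,\tau_2^{-1/2})$. Index $(k,i)$ of scale $j$ is *awake* in round $t$ if $j$ is active and

$$\bar\gamma_t\,2^{j/2}\ge e^{-(k-2)^2}. \tag{3}$$

> **Algorithm 2** Strongly adaptive learning over a family of intervals
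>
> **Input:** $\mathcal B$, $\mathcal F$, $\gamma$, and any point $\mathbf x_0\in\mathcal X$.
>
> In round $t$:
> 1. Set $\mathbf z=\mathbf x_0$.
> 2. For each active scale $j$, from largest to smallest, record $\mathbf z_t^j=\mathbf z$. Let $\lambda$ be the sum of $\mathbf w_t^j(a)$ over the awake indices, and replace $\mathbf z$ by $(1-\lambda)\mathbf z+\lambda\mathbf y_t^j$.
> 3. Play $\mathbf x_t=\mathbf z$, observe $f_t$, and pass it to the running instances.
> 4. Update each copy $j$ with $\mathbf r_t^j(a)=f_t(\mathbf z_t^j)-f_t(\mathbf y_t^j)$ for awake $a$, and $\mathbf r_t^j(a)=0$ otherwise.

**Remark.** At most $S\le\lceil\log_2\tau_2\rceil-\lceil\log_2\tau_1\rceil+1$ instances run at a time. Each scale stores $O(1+\log\rho)$ weights and solves at most one monotone scalar equation per round. None of these counts depends on $T$. The value $\gamma_t$ is not needed before round $t$, so it may be supplied online.

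### 3.2 General Regret Bounds

We use the assumption of [5].

**Assumption 1.** Each $f_t$ is convex and takes values in $[0,1]$ on $\mathcal X$.

For $\mu\in[0,1]$ and $L\in[0,\infty]$, define

$$\varphi(\mu)=\tfrac{1+\mu}2\ln(1+\mu)+\tfrac{1-\mu}2\ln(1-\mu),\qquad \Psi(\tau,L)=\tau\max\{\mu\in[0,1]:\tau\varphi(\mu)\le L\}.$$

Here $\varphi(\mu)$ is the relative entropy of a random sign with mean $\mu$ from a fair sign. By Lemma 2 below, $\Psi(\tau,L)\le\sqrt{2\tau L}$, with near equality when $L\ll\tau$. The *profile* of $\gamma$ is

$$R_\gamma(I)=\sum_{t\in I}\gamma_t+\Psi\big(|I|,L_\gamma(I)\big),\qquad L_\gamma(I)=\left[\ln\frac1{\sqrt{|I|}\,\min_{t\in I}\gamma_t}\right]_+ . \tag{4}$$

**Theorem 1.** (General Meta Regret Bound) Under Assumption 1, for any $\mathcal B$, $\mathcal F$ and $\gamma$, any $I\in\mathcal F$ and any $[q,s]\subseteq I$, Algorithm 2 satisfies

$$\sum_{t=q}^s\Big(f_t(\mathbf x_t)-f_t(\mathbf y_t^{j(I)})\Big)\le R_\gamma(I)+14\sqrt{|I|}.$$

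Adding the regret of a black-box gives the following two corollaries. The black-boxes are specified in Appendix A.

**Corollary 1.** For LEA, Algorithm 2 with a black-box built from Algorithm 1 satisfies, for all $I\in\mathcal F$,

$$\mathrm{Reg}(I)\le R_\gamma(I)+\Big(14+9\sqrt{1+\ln(N+1)}\Big)\sqrt{|I|}.$$

**Assumption 2.** The set $\mathcal X$ is compact and convex with Euclidean diameter $D>0$, and $\|\nabla f_t(\mathbf x)\|_2\le G$ on $\mathcal X$.

**Corollary 2.** Under Assumptions 1 and 2, Algorithm 2 with online gradient descent as its black-box satisfies, for all $I\in\mathcal F$,

$$\mathrm{Reg}(I)\le R_\gamma(I)+(14+3GD)\sqrt{|I|}.$$

**Remark.** With $\gamma_t=\tau_2^{-1/2}$, Theorem 1 gives $\sqrt{|I|\ln(\tau_2/|I|)}+15\sqrt{|I|}$. Compared with (1), the term $\ln\ln\tau_2$ disappears, $\tau_1$ is replaced by $|I|$, and the leading constant falls from $\sqrt{12}$ to $1$. We have not optimized the additive constant, so (1) can be numerically smaller for moderate parameters. If $\mathcal F$ contains all intervals and $\gamma_t=t^{-1/2}$, the bound on $I=[q,s]$ is $\sqrt{|I|\ln(s/|I|)}+16\sqrt{|I|}$.

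### 3.3 Lower Bounds

The profiles (4) describe all achievable guarantees. Call a vector in $[0,1]^N$ *simple* if all its coordinates, except possibly one, are equal.

**Theorem 2.** (General Meta Regret Lower Bound) Consider LEA with $N\ge S$, and label $S$ of the experts by the scales in $\mathcal S$. Suppose that a possibly randomized algorithm satisfies

$$\mathbb E\sum_{t\in I}\Big(\langle\boldsymbol\ell_t,\mathbf x_t\rangle-\boldsymbol\ell_t(j(I))\Big)\le B(I) \tag{5}$$

for every $I\in\mathcal F$ and every fixed sequence of simple loss vectors. Then there is a nonnegative sequence $\gamma$, given explicitly in terms of $\mathcal F$ and $B$, such that

$$R_\gamma(I)\le B(I)+14\sqrt{|I|}\qquad\text{for all }I\in\mathcal F. \tag{6}$$

Any meta regret bound $B$ that holds for all black-boxes implies (5): let every instance of scale $j$ always play expert $j$. Theorems 1 and 2 therefore match up to the additive terms. The lower bound also applies to algorithms that do not use black-boxes.

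**Corollary 3.** Suppose that an algorithm has expected regret at most $B(I)$ on every $I\in\mathcal F$, for all admissible loss sequences. For OCO, admissible means that Assumptions 1 and 2 hold.

(a) For LEA with $N\ge S$, and for OCO on $\Delta^N$ with $N\ge S$ and $G\ge1$, some $\gamma$ satisfies (6).

(b) For LEA with any $N\ge2$, and for OCO on any domain with $GD\ge1$, some $\gamma$ satisfies (6) with $14$ replaced by $16+\sqrt{2\ln(S\kappa)}$, where $\kappa=1+\sqrt{\ln\rho}$.

**Remark.** Part (a) needs only $\log_2\rho+2$ experts or dimensions. Part (b) removes this requirement at an additive cost of order $\sqrt{|I|\ln\ln\rho}$.

### 3.4 Family-dependent Regret Bounds

We now consider budgets of the form $V\sqrt{|I|}$. Let $h(t)$ be the length of the shortest member of $\mathcal F$ containing $t$, with $h(t)=\infty$ if there is none. Define

$$H(\mathcal F)=\max_{J\in\mathcal F}\ 2\ln\sum_{t\in J}\frac1{\sqrt{|J|\,h(t)}}.$$

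Since $\tau_1\le h(t)\le|J|$ for $t\in J$, we have $0\le H(\mathcal F)\le\ln\rho$.

**Theorem 3.** (Family-dependent Meta Regret Bound) Let $H=H(\mathcal F)$. Under Assumption 1, Algorithm 2 with $\gamma_t=e^{-H/2}h(t)^{-1/2}$ has meta regret at most $(\sqrt H+15)\sqrt{|I|}$ on every $I\in\mathcal F$. Conversely, if $\tau_1\ge H^{3/2}$ and the hypothesis of Theorem 2 holds with $B(I)=V\sqrt{|I|}$, then $V\ge\sqrt H-16$.

The following examples show how $H$ depends on the prior information.

1. **A range of lengths.** If $\mathcal F$ contains all intervals with length in $[\tau_1,\tau_2]$, then $H=\ln\rho$. The two extreme lengths already give this value, so two experts suffice for the lower bound.

2. **A range that varies over time.** If the lengths of any two intersecting members have ratio at most $\rho_0$, then $H\le\ln\rho_0$, however large $\rho$ is.

3. **Known possible change points.** Partition $[T]$ into $m$ consecutive cells, and let $\mathcal F$ contain all unions of consecutive cells. Then
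$$H=\max_{J\in\mathcal F}\ 2\ln\sum_{\text{cells }C\subseteq J}\sqrt{|C|/|J|}.$$
This is the largest Rényi entropy of order $1/2$ of the relative cell lengths. It is at most $\ln m$, and it is bounded if the lengths grow at a fixed geometric rate.

4. **One important date.** If $\mathcal F$ contains all intervals through a round $t_0$, then $h(t)=|t-t_0|+1$ and $H\le2\ln3$. This family has members of every length and can have $\Theta(T^2)$ members, yet its overhead is constant.

5. **A Cantor family.** Start from $[T]$ with $T=4^m\tau_1$. For $m$ levels, add the first and last quarter of every interval of the previous level. Then $H=2\ln(1+m/2)$, so the optimal $V$ is $\sqrt{2\ln\ln\rho}\pm O(1)$ when $\tau_1\ge H^{3/2}$. Any two levels alone have $H\le2\ln2$. Hence no argument involving only two scales can give the correct lower bound for general families.

## 4 Theoretical Analysis

We prove Theorems 1 and 2 here. The remaining proofs are in the appendices.

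### 4.1 Proof of Theorem 1

We need two lemmas. For an index $a$ of Algorithm 1, let $g_a(r)=\sigma_a\ln(1+r/\sigma_a)$.

**Lemma 1.** For any interval $[q,s]$ and any $\mathbf u\ge\mathbf 0$ with $\sum_a\mathbf u(a)\le1$, Algorithm 1 satisfies

$$\sum_{t=q}^s\Big(\sum_a\mathbf u(a)g_a(\mathbf r_t(a))-\langle\mathbf w_t,\mathbf r_t\rangle\Big)\le\sum_a\mathbf u(a)\sigma_a\ln\Big(1+\frac1{\delta_a}\Big)+\max_a\sigma_a+\sum_{t=q}^s\sum_a\frac{\delta_a\mathbf r_t(a)^2}{2(\sigma_a-1)}.$$

**Lemma 2.** We have $\mu^2/2\le\varphi(\mu)\le\mu^2$. For $0\le L\le L'<\infty$,

$$0\le\Psi(\tau,L')-\Psi(\tau,L)\le\sqrt{2\tau}\big(\sqrt{L'}-\sqrt L\big), \tag{7}$$

$$\sqrt{2\tau L}\,(1-L/\tau)\le\Psi(\tau,L)\le\sqrt{2\tau L}. \tag{8}$$

For $\mu\in(0,1)$, $\theta=\operatorname{artanh}\mu$ and $r\in[-1,1]$,

$$\ln(1+\mu r)\ge\varphi(\mu)+\theta(r-\mu), \tag{9}$$

with equality at $r=\pm1$.

Fix $I\in\mathcal F$ and $[q,s]\subseteq I$. Write $\tau=|I|$, $j=j(I)$ and $n=2^j$, so that $\tau\le n<2\tau$. Let $L=L_{\bar\gamma}(I)$ and $k=\lceil\sqrt L\rceil+2$. Then $L\le\min(L_\gamma(I),\frac12\ln\rho)$, and so $k\le K$. For $t\in I$ we have $\bar\gamma_t\sqrt n\ge e^{-L}\ge e^{-(k-2)^2}$. Thus all indices $(k,i)$ of scale $j$ are awake throughout $I$.

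We will show that

$$\sum_{t=q}^s\big(f_t(\mathbf x_t)-f_t(\mathbf y_t^j)\big)\le\Psi(\tau,k^2)+6.13\sqrt n+\frac13\sum_{t\in I}\bar\gamma_t. \tag{10}$$

This suffices. By (7), $\Psi(\tau,k^2)\le\Psi(\tau,L_\gamma(I))+3\sqrt{2\tau}$. Moreover $\sum_{t\in I}\bar\gamma_t\le\sum_{t\in I}\gamma_t+\sqrt\tau$, and $9.13\sqrt2+1/3<14$.

Let $\mu=\Psi(\tau,k^2)/\tau$. If $\mu=1$, then (10) follows from Assumption 1. Otherwise $k^2=\tau\varphi(\mu)\le n\mu^2$, so $1<1/\mu\le\sqrt n/k$. By (2), some index $a=(k,i)$ of scale $j$ satisfies

$$1/\mu\le\sigma_a\le1/\mu+\sqrt n/k^2. \tag{11}$$

Put $r_t=f_t(\mathbf z_t^j)-f_t(\mathbf y_t^j)$. Applying convexity at each step of the chain from scale $j$ downward gives

$$f_t(\mathbf x_t)-f_t(\mathbf y_t^j)\le r_t-\sum_{j'\le j}\langle\mathbf w_t^{j'},\mathbf r_t^{j'}\rangle. \tag{12}$$

Let $\theta=\operatorname{artanh}\mu$ and $c=\mu/\theta\in(0,1]$. By concavity, $\ln(1+\eta r)/\eta$ is nonincreasing in $\eta\in(0,1)$. Hence (9) and (11) give

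$$r_t\le\mu-\varphi(\mu)/\theta+c\,g_a(r_t).$$

Taking $r=0$ in (9) shows that $\mu-\varphi(\mu)/\theta\ge0$. Summing over the at most $\tau$ rounds of $[q,s]$ therefore yields

$$\sum_{t=q}^sr_t\le\Psi(\tau,k^2)-\frac{k^2}\theta+c\sum_{t=q}^sg_a(r_t). \tag{13}$$

Apply Lemma 1 to copy $j$ with $\mathbf u=c\,\mathbf e_a$, and to each copy $j'<j$ with $\mathbf u=\mathbf 0$. We add the resulting inequalities and bound the three kinds of terms on the right.

By (11), the comparator term is $c\sigma_ak^2\le k^2/\theta+\sqrt n$.

The terms $\max\sigma$ add up to at most

$$\sum_{j'=0}^j\Big(1+\tfrac12\,2^{j'/2}\Big)\le\tfrac32(2+\sqrt2)\sqrt n\le5.13\sqrt n.$$

Only awake indices contribute to the last term. By (3), for fixed $k'$ the sum of $2^{-j'/2}$ over the scales in which the indices $(k',\cdot)$ are awake is at most $(2+\sqrt2)\bar\gamma_te^{(k'-2)^2}$. So round $t$ contributes at most

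$$\sum_{k'\ge2}\frac{k'^3\,(2+\sqrt2)\,\bar\gamma_t\,e^{(k'-2)^2}}{2(e^{k'^2}-1)}\le\frac{(2+\sqrt2)\bar\gamma_t}{2(1-e^{-4})}\sum_{k'\ge2}k'^3e^{4-4k'}\le\frac{\bar\gamma_t}3,$$

because the last series is less than $0.16$. Altogether,

$$\sum_{t=q}^s\Big(c\,g_a(r_t)-\sum_{j'\le j}\langle\mathbf w_t^{j'},\mathbf r_t^{j'}\rangle\Big)\le\frac{k^2}\theta+6.13\sqrt n+\frac13\sum_{t\in I}\bar\gamma_t.$$

Together with (12) and (13), this proves (10). ∎

### 4.2 Proof of Lemma 1

For a positive vector $\mathbf v$, let

$$\Phi(\mathbf v)=\sum_a\sigma_a\big(\mathbf v(a)-(\mathbf u(a)+\delta_a)\ln\mathbf v(a)\big).$$

This function is minimized at $\mathbf u+\boldsymbol\delta$.

We first show that step 3 does not increase $\Phi$. Let

$$b_a=\sigma_a\ln\frac{\mathbf v_t(a)}{\mathbf w_{t+1}(a)+\delta_a}.$$

Then $b_a\le\beta_t$, with equality whenever $\mathbf w_{t+1}(a)>0$. Using $x-y\ge y\ln(x/y)$, we get

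$$\Phi(\mathbf v_t)-\Phi(\mathbf w_{t+1}+\boldsymbol\delta)\ge\sum_a(\mathbf w_{t+1}(a)-\mathbf u(a))\,b_a\ge\beta_t\sum_a(\mathbf w_{t+1}(a)-\mathbf u(a))\ge0.$$

The last inequality holds because $\beta_t>0$ implies $\sum_a\mathbf w_{t+1}(a)=1$.

For step 2, substitution gives

$$\Phi(\mathbf v_t)-\Phi(\mathbf w_t+\boldsymbol\delta)=\langle\mathbf w_t,\mathbf r_t\rangle-\sum_a\mathbf u(a)g_a(\mathbf r_t(a))+\sum_a\delta_a\big(\mathbf r_t(a)-g_a(\mathbf r_t(a))\big).$$

Since $x-\ln(1+x)\le x^2/(2(1-|x|))$ for $|x|<1$, we have

$$r-g_a(r)\le\frac{r^2}{2(\sigma_a-1)}\qquad(|r|\le1). \tag{14}$$

After telescoping over $[q,s]$, it remains to bound $\Phi(\mathbf w_q+\boldsymbol\delta)-\Phi(\mathbf u+\boldsymbol\delta)$. This difference is at most

$$\sum_a\sigma_a\Big(\mathbf w_q(a)-\mathbf u(a)+(\mathbf u(a)+\delta_a)\ln\big(1+\mathbf u(a)/\delta_a\big)\Big)\le\max_a\sigma_a+\sum_a\sigma_a\mathbf u(a)\ln(1+1/\delta_a),$$

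where we used $\delta\ln(1+u/\delta)\le u$. ∎

### 4.3 Proof of Theorem 2

Replacing $\mathbf x_t$ by its expectation over the algorithm's randomness preserves (5). We may therefore assume that $\mathbf x_t$ is a deterministic function of the past losses.

We will construct one loss distribution under which many intervals, at all scales, each force the algorithm to keep some weight on an inferior expert. These costs add up. They also reduce the budget that is left for every longer interval containing them.

**The sequence $\gamma$.** For $I\in\mathcal F$, in order of increasing length, define

$$\begin{aligned}
A_I&=\sum_{t\in I}\max\{d_{I'}:I'\in\mathcal F,\ t\in I'\subsetneq I\},\\
L_I&=\min\big\{L\ge1:\Psi(|I|,L)+A_I\ge B(I)+11\sqrt{|I|}\big\},\\
p_I&=e^{-L_I}/\sqrt{|I|},\qquad d_I=p_I/(24L_I).
\end{aligned} \tag{15}$$

An empty maximum is $0$. If no $L$ qualifies, set $L_I=\infty$ and $p_I=d_I=0$. Finally, let

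$$\gamma_t=\max\{d_I:t\in I\in\mathcal F\}.$$

**A sparse subfamily.** Go through the intervals with $L_I<\infty$ in order of nonincreasing $p_I$. *Select* $I$ if at most $|I|/(2\sqrt{L_I})$ of its rounds lie in previously selected intervals. In that case, let $O_I$ be the set of its other rounds.

The sets $O_I$ are nonempty and disjoint. If $I'\subsetneq I$ are both selected, then $I'$ was selected first, since otherwise $O_{I'}$ would be empty. In particular, $I'\cap O_I=\emptyset$.

For $J\in\mathcal F$, put

$$W_J=\sum_{I\text{ selected},\ I\subsetneq J}p_I|I|.$$

**Lemma 3.** For every $J\in\mathcal F$,

$$A_J\le W_J+\tfrac3e\sqrt{|J|},\qquad \sum_{t\in J}\gamma_t\le A_J+\tfrac1{8e}\sqrt{|J|}.$$

**The loss distribution.** Under $P$, let the $Z_t$ be independent fair bits. For $t\in O_I$, put $\epsilon_I=|I|^{-1/2}$ and

$$\boldsymbol\ell_t(j(I))=(1-\epsilon_I)(1-Z_t)+\epsilon_I,\qquad\boldsymbol\ell_t(i)=(1-\epsilon_I)Z_t\quad(i\ne j(I)).$$

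In all other rounds, let $\boldsymbol\ell_t=\mathbf 0$. These vectors are simple.

In a round $t\in O_I$, expert $j(I)$ is worse than each of the others by $\epsilon_I$ in expectation. Given the past, the expected regret to expert $j(J)$ in that round is therefore

$$\epsilon_I\big(\mathbf x_t(j(I))-\mathbb I_{[j(I)=j(J)]}\big)\ge\epsilon_I\mathbf x_t(j(I))-\sqrt{2/|J|}. \tag{16}$$

The inequality holds because lengths of the same scale differ by a factor less than two.

**Lemma 4.** Let $I$ be selected. Fix any simple loss vectors before $I$, and draw the losses in $I$ from $P$. Then

$$\mathbb E_P\sum_{t\in O_I}\epsilon_I\mathbf x_t(j(I))\ge p_I|I|.$$

**Conclusion.** Fix $J\in\mathcal F$ and let $\tau=|J|$. Averaging (5) over $P$, and using (16) and Lemma 4, gives $W_J\le B(J)+\sqrt{2\tau}$. We claim that

$$\Psi(\tau,L_J)+A_J\le B(J)+11\sqrt\tau. \tag{17}$$

If $1<L_J\le\infty$, this follows from (15) and the continuity of $\Psi$. If $L_J=1$, then (8), Lemma 3 and the bound on $W_J$ show that the left side is at most $B(J)+(2\sqrt2+3/e)\sqrt\tau$. This proves (17).

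Since $\gamma_t\ge d_J$ on $J$, we have $L_\gamma(J)\le L_J+\ln(24L_J)$. For finite $L_J\ge1$, (7) gives

$$\Psi(\tau,L_\gamma(J))-\Psi(\tau,L_J)\le\sqrt{2\tau}\,\frac{\ln(24L_J)}{2\sqrt{L_J}}\le2.25\sqrt\tau.$$

If $L_J=\infty$, the left side is nonpositive. Combining this with (17) and Lemma 3, we obtain

$$R_\gamma(J)\le B(J)+\Big(11+2.25+\tfrac1{8e}\Big)\sqrt\tau,$$

which proves (6). ∎

### 4.4 Proof of Lemma 3

We use the following form of the Hardy–Littlewood maximal inequality.

**Lemma 5.** (Grafakos and Montgomery-Smith [24]) For $F\in L^2(\mathbb R)$, let $MF(x)$ be the supremum of the averages of $|F|$ over intervals containing $x$. Then $\|MF\|_2\le(1+\sqrt2)\|F\|_2$.

Let $p(t)=p_I$ for $t\in O_I$, and $p(t)=0$ outside these sets. If $L_I<\infty$, then $p(t)\ge p_I$ on at least $|I|/(2\sqrt{L_I})$ rounds of $I$. Indeed, for a selected interval this inequality holds on all of $I$. For a rejected interval it holds on the rounds that caused the rejection.

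Fix $J=[q,s]$. Let $F$ equal $\sqrt{p(t)}$ on $[t,t+1)$ for $t\in J$, and zero elsewhere. For each $I\in\mathcal F$ with $I\subseteq J$ and $L_I<\infty$, the average of $F$ over $\bigcup_{t\in I}[t,t+1)$ is at least

$$\frac{\sqrt{p_I}}{2\sqrt{L_I}}=\sqrt{6d_I}.$$

Since $(1+\sqrt2)^2<6$, Lemma 5 gives

$$A_J\le\tfrac16\|MF\|_2^2\le\sum_{t\in J}p(t). \tag{18}$$

Now suppose that $t\in I\cap J$ and that $I$ is not a proper subset of $J$. Then $I$ contains an endpoint of $J$, so

$$|I|\ge m_t:=\min(t-q+1,\ s-t+1).$$

Consequently $p_I\le1/(e\sqrt{m_t})$ and $d_I\le1/(24e\sqrt{m_t})$. The $i$-th smallest of the numbers $m_t$ is at least $i/2$, and hence $\sum_{t\in J}m_t^{-1/2}\le3\sqrt{|J|}$.

Such intervals thus contribute at most $\frac3e\sqrt{|J|}$ to the sum in (18), and at most $\frac1{8e}\sqrt{|J|}$ to $\sum_{t\in J}\gamma_t$. The proper subsets of $J$ contribute at most $W_J$ and $A_J$, respectively. ∎

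### 4.5 Proof of Lemma 4

We use induction on the order of selection. Write $\tau=|I|$, $j=j(I)$ and $L=L_I$. Suppose that the claim fails for some losses before $I$, that is,

$$\mathbb E_P\sum_{t\in O_I}\mathbf x_t(j)<\tau e^{-L}. \tag{19}$$

Keep these earlier losses fixed. Let $\mu=\Psi(\tau,L)/\tau\in(0,1]$. Obtain $Q$ from $P$ by giving $Z_t$ mean $(1+\mu)/2$ for $t\in O_I$. We show that (5) fails on $I$ on average over $Q$.

**The weight on expert $j$ stays small under $Q$.** Let $\Lambda_m$ be the likelihood ratio of $Q$ to $P$ for the first $m$ bits in $O_I$. If $\mu<1$, put $\theta=\operatorname{artanh}\mu$. The equality case of (9) gives

$$\ln\Lambda_m=m\varphi(\mu)+Y_m,$$

where $Y_m$ is a sum of $m$ independent terms $\theta(2Z_t-1-\mu)$. Under $Q$, each term has mean zero and variance

$$\theta^2(1-\mu^2)=\theta^2/\cosh^2\theta\le\mu^2.$$

If $\mu=1$, the same formula for $\ln\Lambda_m$ holds $Q$-almost surely with $Y_m=0$.

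Set $u=\mu\sqrt\tau$ and $\Theta=e^{\tau\varphi(\mu)-u}\le e^{L-u}$. Doob's $L^2$ inequality gives $\mathbb E_Q\max_m|Y_m|\le2u$. If $t$ is the $(m+1)$-st round of $O_I$, then

$$\mathbb E_Q\,\mathbf x_t(j)\le\Theta\,\mathbb E_P\,\mathbf x_t(j)+Q(\Lambda_m>\Theta).$$

The event $\Lambda_m>\Theta$ means that $(\tau-m)\varphi(\mu)<Y_m+u$. It occurs for at most $(\max_m|Y_m|+u)/\varphi(\mu)$ values of $m\le\tau-1$. Using (19) and $\varphi(\mu)\ge\mu^2/2$, we get

$$\mu\,\mathbb E_Q\sum_{t\in O_I}\mathbf x_t(j)\le\mu\tau e^{-u}+\frac{3\mu u}{\varphi(\mu)}\le\Big(\frac1e+6\Big)\sqrt\tau. \tag{20}$$

**The regret under $Q$.** In a round $t\in O_I$, the conditional expected regret to expert $j$ is

$$(1-\mathbf x_t(j))\big((1-\epsilon_I)\mu-\epsilon_I\big)\ge\mu(1-\mathbf x_t(j))-2/\sqrt\tau.$$

In the other rounds of $I$, (16) applies with $J=I$.

Every selected $I'\subsetneq I$ was selected before $I$ and is disjoint from $O_I$. Given the losses before $I'$, the losses in $I'$ therefore follow $P$, and the induction hypothesis applies to $I'$. The terms $\epsilon_{I'}\mathbf x_t(j(I'))$ from (16) thus contribute at least $W_I$ in expectation. With (5) and (20), this yields

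$$B(I)\ge\mu|O_I|+W_I-\Big(8+\frac1e\Big)\sqrt\tau.$$

By the selection rule and (8),

$$\mu|O_I|\ge\Psi(\tau,L)\Big(1-\frac1{2\sqrt L}\Big)\ge\Psi(\tau,L)-\sqrt{\tau/2}.$$

Lemma 3 now gives

$$B(I)\ge\Psi(\tau,L)+A_I-\Big(8+\frac4e+\frac1{\sqrt2}\Big)\sqrt\tau>\Psi(\tau,L)+A_I-11\sqrt\tau.$$

This contradicts the definition of $L_I$ in (15). ∎

## 5 Conclusions

We have characterized the achievable meta regret on an arbitrary family of intervals, up to an additive $O(\sqrt{|I|})$ on each interval. One number per round is enough to describe every optimal trade-off, and Algorithm 2 attains all of them. For uniform budgets, the entropy $H(\mathcal F)$ takes the place of $\ln(\tau_2/\tau_1)$.

Two questions remain open. When there are fewer experts than scales, our bounds differ by a term of order $\sqrt{|I|\ln\ln\rho}$, and we do not know the frontier more precisely. We have also not extended the small-loss bounds of [5] to arbitrary families.

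## Appendix A Proof of Corollaries 1 and 2

Each $I\in\mathcal F$ meets at most two dyadic intervals of length $n=2^{j(I)}<2|I|$. By Theorem 1, it suffices to bound the regret of one instance on any subinterval of its run, and to double that bound.

For LEA, let $c_N=1+\ln(N+1)$. The instance runs Algorithm 1 with

$$\mathcal A=[N],\qquad \delta_a=1/N,\qquad \sigma_a=\sigma=1+\sqrt{n/c_N},\qquad \mathbf r_t(a)=\boldsymbol\ell_t(1)-\boldsymbol\ell_t(a).$$

It plays $\mathbf w_t+(1-\|\mathbf w_t\|_1)\mathbf e_1$, so its regret to expert $a$ in round $t$ is $\mathbf r_t(a)-\langle\mathbf w_t,\mathbf r_t\rangle$. By (14) and Lemma 1 with $\mathbf u=\mathbf e_a$, its regret on a subinterval is at most

$$\sigma c_N+\frac n{\sigma-1}=c_N+2\sqrt{nc_N}.$$

The regret is also at most $n$, and hence at most $3\sqrt{nc_N}$. Since $6\sqrt2<9$, Corollary 1 follows.

For OCO, projected online gradient descent with constant step $\eta$ has regret at most $D^2/(2\eta)+\eta G^2n/2$ on any interval of length at most $n$, from any starting point [1]. With $\eta=D/(G\sqrt n)$, this equals $GD\sqrt n$. Since $2\sqrt2<3$, Corollary 2 follows. ∎

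## Appendix B Proof of Corollary 3

(a) For LEA, the hypothesis implies (5). On the simplex, a simple loss vector with exceptional coordinate $j$ and common value $v$ gives the function $v+(\boldsymbol\ell_t(j)-v)\mathbf x(j)$. It has values in $[0,1]$ and gradient norm at most one. So (5) also holds for OCO, and Theorem 2 applies.

(b) For OCO, take $\mathbf a,\mathbf b\in\mathcal X$ at distance $D$, and let

$$\pi(\mathbf x)=\langle\mathbf x-\mathbf a,\mathbf b-\mathbf a\rangle/D^2\in[0,1].$$

The functions $(1-\pi(\mathbf x))\boldsymbol\ell_t(1)+\pi(\mathbf x)\boldsymbol\ell_t(2)$ have gradient norm at most $1/D\le G$. An algorithm for OCO thus gives an algorithm for two experts with the same budgets, so it suffices to treat LEA.

For $j,j'\in\mathcal S$, apply Theorem 2 to the members of $\mathcal F$ with scale $j$ or $j'$. Call the resulting sequence $\gamma^{j,j'}$, and define

$$\gamma_t=\tau_2^{-1/2}+\frac1{S\kappa}\sum_{j\in\mathcal S}\min_{j'\in\mathcal S}\gamma_t^{j,j'}.$$

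Fix $I\in\mathcal F$, and let $\tau=|I|$ and $B'=B(I)+14\sqrt\tau$. Choosing $j'=j(I)$ in each minimum gives

$$\sum_{t\in I}\gamma_t\le\sqrt\tau+B'/\kappa.$$

Keeping only the summand $j=j(I)$ gives $L_\gamma(I)\le\ln(S\kappa)+\max_{j'}L_{\gamma^{j(I),j'}}(I)$. Keeping only $\tau_2^{-1/2}$ gives $L_\gamma(I)\le\frac12\ln\rho$. By (7) and (8),

$$\Psi(\tau,L_\gamma(I))\le\min\Big\{B'+\sqrt{2\tau\ln(S\kappa)},\ (\kappa-1)\sqrt\tau\Big\}.$$

If $B'\le\kappa\sqrt\tau$, the first bound yields $R_\gamma(I)\le B'+2\sqrt\tau+\sqrt{2\tau\ln(S\kappa)}$. Otherwise, the second yields $R_\gamma(I)\le B'+\sqrt\tau$. ∎

## Appendix C Proof of Theorem 3

For the stated $\gamma$, the definition of $H$ gives $\sum_{t\in I}\gamma_t\le\sqrt{|I|}$. Since $h(t)\le|I|$ on $I$, we also have $L_\gamma(I)\le H/2$. Theorem 1 and (8) give the upper bound.

For the converse, zero losses show that $V\ge0$. Let $U=V+14$, and suppose that $U+2<\sqrt H$. Theorem 2 provides $\gamma$ with $R_\gamma(I)\le U\sqrt{|I|}$ for all $I\in\mathcal F$. Put $L^*=(U+1)^2/2$. For $\tau\ge H^{3/2}$, (8) gives

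$$\frac{\Psi(\tau,L^*)}{\sqrt\tau}\ge U+1-\frac{(U+1)^3}{2\tau}>U.$$

Hence $L_\gamma(I)<L^*$ for every $I\in\mathcal F$, which implies $\gamma_t\ge e^{-L^*}h(t)^{-1/2}$. Summing over an interval that attains $H$ gives $e^{H/2-L^*}\le U$. Therefore

$$H\le(U+1)^2+2\ln U\le(U+2)^2,$$

a contradiction. ∎

## Appendix D Proof of Lemma 2

We have

$$\varphi(\mu)=\sum_{m\ge1}\frac{\mu^{2m}}{2m(2m-1)},\qquad \varphi(1)=\ln2.$$

It follows that $\mu^2/2\le\varphi(\mu)\le\frac{\mu^2}2(1+\mu^2)\le\mu^2$.

The series also shows that $\sqrt{2\varphi(\mu)}/\mu$ is nondecreasing and at least one. Hence

$$\mu'-\mu\le\sqrt{2\varphi(\mu')}-\sqrt{2\varphi(\mu)}\qquad(\mu\le\mu').$$

Apply this to $\mu=\Psi(\tau,L)/\tau$ and $\mu'=\Psi(\tau,L')/\tau$. Either $\mu=\mu'=1$, or $\tau\varphi(\mu)=L$ and $\tau\varphi(\mu')\le L'$. In both cases (7) follows. Its special case with lower argument $0$ is the upper bound in (8).

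The lower bound in (8) is trivial if $b=L/\tau\ge1$. Otherwise, $\mu=\sqrt{2b}(1-b)$ lies in $[0,1]$ and satisfies

$$\varphi(\mu)\le b(1-b)^2(1+2b)\le b.$$

Finally, the right side of (9) equals $\frac12\ln(1-\mu^2)+\theta r$. This is the chord of the concave function $\ln(1+\mu r)$ between $r=-1$ and $r=1$, which proves (9). ∎
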